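\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sT}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Point Measurements and Space-Only Noise]{The Number of Point Measurements Needed to Estimate the Diffusivity under Space-Only Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62C20; Secondary 60H15, 62M40, 62K05}
\keywords{Stochastic PDEs, space-only noise, minimax lower bound, sequential design, exponential sums}

\begin{abstract}
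We consider the heat equation on $\bR^\ell\times(0,\pi)^{d-\ell}$ with zero initial and boundary data and additive space-only Gaussian noise. The noise is white, with $d\leq3$, or belongs to a range of colored noises that are not function-valued. The solution is measured without error at finitely many points of the observer's choice, up to a fixed time. We prove that the smallest number of measurements from which the diffusivity can be estimated to every prescribed accuracy is $2\ell+5$, and that the smallest number that separates two given values with arbitrarily small error probability is $2\ell+4$. The upper bounds use explicit designs and do not require the volatility. The lower bounds hold for all sequential designs, even if the volatility is known. In particular, estimation takes five measurements on an interval and seven on the line.
\end{abstract}

\maketitle

\section{Introduction}
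Estimators for stochastic evolution equations usually become accurate only as the amount of data grows; see the survey \cite{Cia18}. Equations with space-only noise can behave differently. The simplest example is
\begin{equation}\label{eq:1d}
u_t=\theta u_{xx}+\sigma\dot W(x),\quad 0<x<\pi,
\end{equation}
with zero initial and boundary data and spatial white noise $\dot W$. Cialenco, Kim and Lototsky \cite[Theorem 3.2]{CKL} showed that two values of one Fourier coefficient of $u$ determine $\theta$ exactly. Computing a Fourier coefficient, however, takes the whole spatial profile. Their result in physical space \cite[Theorem 3.6]{CKL} is of the usual kind: $M$ values of $u_x$ give an error of order $M^{-1/2}$, provided that $\sigma$ is known. Cialenco and Kim \cite{CK} obtained the same rate from values of $u$, on the interval and on the line, again for known $\sigma$.

It is then natural to ask whether a \emph{fixed} number of point values of $u$ can do the work of the two Fourier values, and how small that number can be. We answer this question for the equation
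\begin{equation}\label{eq:main}
u_t=\theta\Delta u+\sigma(I-\Delta)^{-\gamma/2}\dot W,\qquad u(0)=0,
\end{equation}
where
\begin{itemize}
\item $\Delta$ is the Dirichlet Laplacian in $G=\bR^\ell\times(0,\pi)^{d-\ell}$, with $d\geq1$ and $0\leq\ell\leq d$;
\item $\dot W$ is Gaussian white noise on $G$, constant in time;
\item $\theta>0$ is the parameter of interest, and $\sigma>0$;
\item a measurement is the exact value of $u$ at a point of $(0,T]\times G$, with $T<\infty$ fixed.
\end{itemize}
Unless stated otherwise, we assume that
\begin{equation}\label{eq:gamma}
\frac d2-2<\gamma<\frac d2.
\end{equation}
The first inequality makes point values meaningful, and the second implies that the noise is not a function. White noise, $\gamma=0$, is covered for $d\leq3$. Under these assumptions we prove the following.
\begin{enumerate}
\item There is a design of $2\ell+5$ points and diameter of order $h$, not depending on $\theta$ or $\sigma$, that estimates $\theta$ with an error of order $h$. A given value of $\theta$ can be tested with $2\ell+4$ points, with error probabilities tending to zero; see Section~\ref{sec:upper}.
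\item Neither number can be reduced. With $2\ell+4$ measurements, the error probability in choosing among any three given values of $\theta$ is bounded away from zero. With $2\ell+3$ measurements the same holds for any two values. The points may be arbitrarily close to each other, to the boundary and to $t=0$, they may be chosen sequentially, and $\sigma$ may be known; see Section~\ref{sec:lower}.
\end{enumerate}
Thus the two Fourier values of \cite{CKL} correspond to exactly five point values for \eqref{eq:1d}, with arbitrary accuracy in place of exact recovery. Most of the work goes into the lower bounds, and Section~\ref{sec:sums} contains the lemmas they need. In Section~\ref{sec:examples} we show that five becomes seven if the observer has to stay away from the end points, and that the conditions $T<\infty$ and $\gamma<d/2$ cannot be omitted.

We write $b=d-\ell$ and $\xi=(\xi',\xi'')\in\bR^\ell\times\bR^b$. The letter $C$ denotes a constant that may change from line to line.

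\section{Designs with Few Points}\label{sec:upper}
In this section we describe the solution and construct the estimator and the test. Let $\Gamma=\bR^\ell\times\bZ^b$, let $d\xi$ be the product of Lebesgue and counting measure on $\Gamma$, and put
$$
S(\xi,x)=e^{\ii\xi'\cdot x'}\prod_{r>\ell}\sin(\xi_rx_r),\qquad
g(t,\xi)=\frac{1-e^{-\theta|\xi|^2t}}{\theta|\xi|^2}.
$$
The mild solution of \eqref{eq:main} is the real centered Gaussian field such that
\begin{equation}\label{eq:var}
\bE\Big(\sum_jc_ju(t_j,x_j)\Big)^2=\frac{\sigma^2}{(2\pi)^\ell\pi^b}
\int_\Gamma\Big|\sum_jc_jg(t_j,\xi)S(\xi,x_j)\Big|^2\frac{d\xi}{(1+|\xi|^2)^{\gamma}}.
\end{equation}
We call the sum on the right the \emph{symbol} of the sum on the left. If $0<\alpha<\min(1,2+\gamma-d/2)$, then the symbol of $u(t,x)-u(\tilde t,\tilde x)$ is bounded by $C(|x-\tilde x|+|t-\tilde t|^{1/2})^\alpha(1+|\xi|)^{\alpha-2}$. Hence $u$ has a continuous version, which we use throughout.

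The construction rests on the fact that $u_t$ solves the homogeneous heat equation. Let $v_1,\dots,v_{\ell+1}\in\bR^\ell$ be the vertices of a regular simplex with $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=(\ell+1)I$. Put $y_0=(0,1,\dots,1)$ and $y_j=(v_j,2,\dots,2)$ in $\bR^\ell\times\bR^b$, and, for small $h>0$,
$$
U(t)=\frac{u(t,hy_0)}{h^b},\qquad
\bar U(t)=\frac1{(\ell+1)(2h)^b}\sum_{j=1}^{\ell+1}u(t,hy_j).
$$
Write the symbols of $U(t)$ and $\bar U(t)$ as $g\varphi_h$ and $g\bar\varphi_h$, and let $\Pi(\xi)=\prod_{r>\ell}\xi_r$. By Taylor's formula, uniformly in $\xi$,
\begin{equation}\label{eq:taylor}
\varphi_h=\Pi+O(h^2|\xi|^{b+2}),\qquad
\bar\varphi_h-\varphi_h=-\frac{h^2}2|\xi|^2\,\Pi+O(h^3|\xi|^{b+3}).
\end{equation}
Indeed, the second-order terms of $\varphi_h/\Pi$ and $\bar\varphi_h/\Pi$ are $-h^2|\xi''|^2/6$ and $-h^2(|\xi'|^2/2+4|\xi''|^2/6)$.

With $t_0=T/2$, define
\begin{equation}\label{eq:est}
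\hat\theta_h=h\,\frac{U(t_0+h)-2U(t_0)+U(t_0-h)}{(\bar U-U)(t_0+h)-(\bar U-U)(t_0-h)}.
\end{equation}
This estimator uses $3+2(\ell+1)=2\ell+5$ measurements.

\begin{theorem}\label{th:est}
For every compact $\Theta\subset(0,\infty)$ there is a $C$ such that, for all sufficiently small $h$ and all $\varepsilon>0$,
$$
\sup_{\theta\in\Theta,\ \sigma>0}\bP\big(|\hat\theta_h-\theta|>\varepsilon\big)\leq\frac{Ch}\varepsilon.
$$
\end{theorem}

\begin{proof}
The estimator does not depend on $\sigma$, so let $\sigma=1$. Write $\hat\theta_h=A/B$, where $A$ is the numerator of the fraction in \eqref{eq:est} divided by $h^2$, and $B$ is the denominator divided by $h^3$. By \eqref{eq:taylor}, the symbols of $A$ and $B$ are
$$
-\theta|\xi|^2\,\Pi\, e^{-\theta|\xi|^2t_0}\quad\text{and}\quad-|\xi|^2\,\Pi\, e^{-\theta|\xi|^2t_0},
$$
up to errors bounded by $Ch(1+|\xi|)^Ce^{-\theta|\xi|^2t_0/2}$. Therefore
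$$
\rho^2:=\bE(A-\theta B)^2/\bE B^2\leq Ch^2.
$$
By Gaussian regression, $(A-\theta B)/B$ has the law of $\rho_1+\rho_2\zeta$, with $\zeta$ standard Cauchy and $\rho_1^2+\rho_2^2=\rho^2$. The probability in question is thus at most $2\rho/\varepsilon$.
\end{proof}

To test a given value $\theta_0$, one point can be saved by building $\theta_0$ into the design. Let $\tau=h^2/(2\theta_0)$, $t_1=T/3$, $t_2=2T/3$, and
$$
Q_h=U(t_2+\tau)-U(t_1+\tau),\qquad L_h=Q_h-\bar U(t_2)+\bar U(t_1).
$$
These two statistics use $2\ell+4$ measurements.

\begin{theorem}\label{th:test}
As $h\to0$, the probability of the event $|L_h|>h^{5/2}|Q_h|$ tends to $0$ if $\theta=\theta_0$ and to $1$ if $\theta\neq\theta_0$, uniformly in $\sigma$.
\end{theorem}

\begin{proof}
Again let $\sigma=1$. The symbol of $L_h$ is $g(t_2,\xi)-g(t_1,\xi)$, which is at most $Te^{-\theta|\xi|^2t_1}$, multiplied by
$$
\varphi_he^{-\theta|\xi|^2\tau}-\bar\varphi_h=\frac{h^2}2\Big(1-\frac\theta{\theta_0}\Big)|\xi|^2\,\Pi+O\big(h^3(1+|\xi|)^C\big).
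$$
So the standard deviation of $L_h$ is $O(h^3)$ if $\theta=\theta_0$, and is of exact order $h^2$ otherwise. The standard deviation of $Q_h$ has a positive limit. Both variables are centered Gaussian, and the claim follows.
\end{proof}

The stencils are classical in origin. For example, $\theta_0\tau=h^2/2$ is the mesh ratio at which the explicit finite difference scheme on the line loses its central node.

\section{Exponential Sums}\label{sec:sums}
In this section we collect three deterministic facts. The first is a form of linear independence.

\begin{lemma}\label{lem:indep}
Let $\Lambda=\bR^d$ or $\Lambda=\bR^\ell\times(\lambda\bZ)^b$ with $\lambda>0$. Suppose that a finite sum $\sum_pP_p(\xi)e^{\ii\xi\cdot y_p-\tau_p|\xi|^2}$, with polynomials $P_p$, $y_p\in\bR^d$ and $\tau_p\geq0$, vanishes on $\Lambda\setminus\{0\}$. If no two terms have both the same $\tau_p$ and the same character $e^{\ii\xi\cdot y_p}$ of $\Lambda$, then all $P_p$ are zero.
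\end{lemma}

\begin{proof}
Otherwise keep only the nonzero terms with the smallest $\tau_p$. For these, $\sum_pP_pe^{\ii\xi\cdot y_p}\to0$ as $|\xi|\to\infty$ in $\Lambda$. Fix one of them, $p$. For each other term $q$, choose $\eta\in\Lambda$ with $e^{\ii\eta\cdot y_q}\neq e^{\ii\eta\cdot y_p}$, and let $\sT$ be the shift by $\eta$. A high power of $\sT-e^{\ii\eta\cdot y_q}$ removes the term $q$ and preserves the degree of $P_p$. After all these steps we have a nonzero polynomial that tends to zero at infinity along $\Lambda$, which is impossible.
\end{proof}

The second fact controls an exponential sum by its shifts, however close its exponents are. The idea comes from Tur\'an's method \cite{Turan}.

\begin{lemma}\label{lem:shift}
Let $\sT$ be a linear operator and $f=f_1+\dots+f_N$, where $\sT f_p=z_pf_p$ and $|z_p|\leq1$.
\begin{enumerate}
\item $\sT^Nf=\sum_{q<N}\alpha_q\sT^qf$, with $|\alpha_q|\leq2^N\max_p|z_p|$.
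\item Suppose that $\sT$, $f_p$ and $z_p$ depend on an index $m$, and that each $z_p$ converges as $m\to\infty$. For $z\in\bC$ and large $m$, the sum of those $f_p$ for which $\lim z_p=z$ equals $\sum_{q<N}\beta_q\sT^qf$, with $\beta_q$ bounded in $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), expand $\prod_p(\sT-z_p)f=0$. For (2), surround the distinct limits by disjoint discs. Interpolate, at the nodes $z_p$, the function equal to $1$ on the disc around $z$ and to $0$ on the others. Its divided differences are bounded in $m$ by Cauchy's formula, and hence so are the coefficients of Newton's interpolation polynomial.
\end{proof}

The third fact is the source of the numbers $2\ell+4$ and $2\ell+5$. Let $\cD=\{\partial_{\xi_1},\dots,\partial_{\xi_\ell},\Delta_\xi\}$, where $\Delta_\xi$ is the Laplacian in all $d$ variables. Denote by $[F]$, or $[F,\tilde F]$, the smallest complex linear space that contains the listed functions and is invariant under $\cD$.

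\begin{definition}
A $\theta$-function is a nonzero finite sum
$$
F(\xi,s)=\sum_tP_t(\xi,s)e^{-st}
$$
over distinct real numbers $t$, in which every $P_t$ is a polynomial divisible by $s-\theta|\xi|^2$.
\end{definition}

The \emph{weighted degree} of a polynomial in $(\xi,s)$ is computed by giving weight $1$ to each $\xi_r$ and weight $2$ to $s$.

\begin{lemma}\label{lem:dim}
Let $F$ be a $\theta$-function.
\begin{enumerate}
\item If $F(\cdot,s_1)\not\equiv0$, then $\dim[F(\cdot,s_1)]\geq\ell+2$. Consequently $\dim[F]\geq\ell+2$.
\item If $\tilde F$ is a $\tilde\theta$-function and $\tilde\theta\neq\theta$, then $\dim[F,\tilde F]\geq\ell+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H\neq0$ be a homogeneous polynomial in $\xi$ divisible by $|\xi|^2$. For $v\in\bC^d\setminus\{0\}$ we have $\partial_vH\neq0$, because the degree in the direction $v$ is additive over factors and $\partial_v|\xi|^2\neq0$. Moreover, $\Delta_\xi$ is the adjoint of multiplication by $|\xi|^2$ for the Fischer inner product $\langle P,Q\rangle=(P(\partial)\bar Q)(0)$. Hence $\Delta_\xi H\neq0$, and $\Delta_\xi^2H\neq0$ if $|\xi|^4$ divides $H$. Comparing degrees, we see that for every polynomial $P$ with leading form $H$ the polynomials
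\begin{equation}\label{eq:list}
P,\ \partial_{\xi_1}P,\ \dots,\ \partial_{\xi_\ell}P,\ \Delta_\xi P
\end{equation}
are linearly independent, and that $\Delta_\xi^2P$ can be added to the list if $|\xi|^4$ divides $H$. This proves (1), since $F(\cdot,s_1)$ is a polynomial divisible by $s_1-\theta|\xi|^2$.

Suppose that (2) fails. Then $[F]=[\tilde F]$ by (1), so $\tilde F=\alpha F+DF$, where $D$ is a polynomial in the operators of $\cD$ without constant term. Here $\alpha\neq0$, since otherwise every element of $[\tilde F]$ would have lower degree in $\xi$ than $F$. Take $t$ with $P_t\neq0$, and let $P^*$ be the part of $P_t$ of highest weighted degree. The corresponding part of $\tilde P_t$ is $\alpha P^*$. Therefore $P^*$ is divisible by $(s-\theta|\xi|^2)(s-\tilde\theta|\xi|^2)$, and the leading form of the nonzero polynomial $P^*(\cdot,1)$ is divisible by $|\xi|^4$. The $\ell+3$ operators of the extended list \eqref{eq:list} thus have independent images on $P^*(\cdot,1)$. Then they have independent images on $P^*$, on $P_t$ (compare the parts of highest weighted degree), and on $F$. So $\dim[F]\geq\ell+3$, a contradiction.
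\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section $\sigma$ is known, and we take $\sigma=1$. A \emph{design} is a list of $n$ distinct points $(t_j,x_j)\in(0,T]\times G$. Let $\Sigma_\theta$ be the covariance matrix of the values $u(t_j,x_j)$. It is invertible, as one sees by expanding the sines in \eqref{eq:var} and applying Lemma~\ref{lem:indep}.

A \emph{procedure} with $n$ measurements selects $n$ points one after another and then returns a decision. Each selection, and the decision, is a measurable function of the values seen so far and of an auxiliary random variable independent of $u$. There is no loss in requiring the points to be distinct.

Fix a finite set $\Theta_0\subset(0,\infty)$, and put $\Sigma_*=\sum_{\theta\in\Theta_0}\Sigma_\theta$.

\begin{definition}
Let $0<\delta\leq1$. A value $\theta\in\Theta_0$ is $\delta$-regular for a design if $\Sigma_\theta\geq\delta\Sigma_*$ in the sense of quadratic forms.
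\end{definition}

Regular values cannot be told apart reliably, even by sequential procedures.

\begin{theorem}\label{th:reduction}
Suppose that every design of $n$ points has at least two $\delta$-regular values. Then the decision $\hat\theta$ of every procedure with $n$ measurements satisfies
$$
\sum_{\theta\in\Theta_0}\bP_\theta(\hat\theta\neq\theta)\geq\delta^{n/2}.
$$
\end{theorem}

\begin{proof}
Condition on the auxiliary variable. Given the first $j-1$ values, the $j$-th point is known, and by induction on $j$ the conditional law of the $j$-th value is given by the usual Gaussian regression formulas. Hence the joint density $f_\theta(y)$ of the $n$ values is the centered Gaussian density at $y$ whose covariance is the matrix $\Sigma_\theta$ of the design selected along $y$.

Let $f_*$ be the density obtained when the procedure is run on the sum of independent solutions, one for each $\theta\in\Theta_0$. It has the same form, with $\Sigma_*$ in place of $\Sigma_\theta$. The quantity $Z=y^\top\Sigma_*^{-1}y$ is the sum of the squared normalized regression residuals, so it has the $\chi^2_n$ law under $f_*$.

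If $\theta$ is $\delta$-regular for the design selected along $y$, then $\delta\Sigma_*\leq\Sigma_\theta\leq\Sigma_*$, and therefore
$$
f_\theta(y)\geq f_*(y)\exp\big(-(\delta^{-1}-1)Z/2\big).
$$
For each $y$ this holds for two values of $\theta$, and at least one of them differs from $\hat\theta(y)$. The integral of the right side is $\delta^{n/2}$.
\end{proof}

\begin{remark}
The densities $f_\theta$ are positive everywhere, so no finite number of point values determines $\theta$ \emph{exactly}. The same description of the density shows that, for known $\theta$, the Fisher information about $\sigma^2$ is $n/(2\sigma^4)$ for every procedure. The rate $n^{-1/2}$ of \cite{CKL,CK} therefore cannot be improved for the volatility.
\end{remark}

It remains to find regular values, with a constant $\delta$ that does not depend on the design.

\begin{theorem}\label{th:regular}
Assume \eqref{eq:gamma}. There is a $\delta>0$, depending only on $d,\ell,\gamma,T$ and $\Theta_0$, such that
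\begin{enumerate}
\item for every design of at most $2\ell+3$ points, all $\theta\in\Theta_0$ are $\delta$-regular;
\item for every design of $2\ell+4$ points, at most one $\theta\in\Theta_0$ is not $\delta$-regular.
\end{enumerate}
\end{theorem}

\begin{proof}
If (1) fails, then there are a value $\theta$ and a sequence of designs of the same size $n$ such that $\theta$ is not $(1/m)$-regular for the $m$-th design. If (2) fails, then there is such a sequence for two values $\theta\neq\tilde\theta$ at once. We prove that $n\geq2\ell+4$ in the first situation and $n\geq2\ell+5$ in the second. We pass to subsequences without comment and often omit the index $m$.

\smallskip\noindent\emph{Step 1: choice of a scale.}
For $c\in\bR^n$ put
$$
\Phi(\xi,s)=\sum_{j=1}^nc_jS(\xi,x_j)(1-e^{-st_j}),\qquad
V(\theta)=\int_\Gamma|\Phi(\xi,\theta|\xi|^2)|^2\,d\mu,
$$
where $d\mu=|\xi|^{-4}(1+|\xi|^2)^{-\gamma}d\xi$. By \eqref{eq:var}, $c^\top\Sigma_\theta c$ is a constant multiple of $\theta^{-2}V(\theta)$.

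Let $K=\bZ$ if $b=0$. If $b\geq1$, let $K=\{0,1,2,\dots\}$; in this case $\Phi=0$ for $\xi\in\Gamma$ with $|\xi|<1$. Fix $\beta\geq4$ with $\Theta_0\subset[4/\beta,\beta]$, and set
$$
R_k=\{(\xi,s):|\xi|\leq2^k,\ 4^k/\beta\leq s\leq4^k\beta\},\qquad
\omega_k=2^{k(d/2-2)}(1+2^k)^{-\gamma}.
$$
For $k\in K$, let $M_k$ be the supremum of $|\Phi|$ over the points of $R_k$ with $\xi\in\Gamma$, and let $A_k=\omega_kM_k$. For a fixed design $|\Phi|$ is bounded by a multiple of $\min(1,s)$, so $\sum_kA_k^2<\infty$ by \eqref{eq:gamma}. Splitting $\Gamma$ into the shells $2^{k-1}<|\xi|\leq2^k$ shows that $V\leq C\sum_kA_k^2$ on $\Theta_0$, with $C$ independent of the design and of $c$. Hence for the $m$-th design we can choose $c$ so that
\begin{equation}\label{eq:small}
V(\theta)<\frac Cm\sum_{k\in K}A_k^2.
\end{equation}

By \eqref{eq:gamma}, we can fix $\epsilon>0$ such that
$$
\kappa:=2-d/2+\max(\gamma,0)+\epsilon<2.
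$$
Call $k$ \emph{dominant} if $A_k>0$ and $A_{k'}\leq2^{\epsilon|k'-k|}A_k$ for all $k'\in K$. For any $k'$, an index $k$ that maximizes $2^{-\epsilon|k-k'|}A_k$ is dominant and satisfies $A_{k'}\leq2^{-\epsilon|k-k'|}A_k$. Thus $\sum_kA_k^2\leq C\sum_{k\ \mathrm{dominant}}A_k^2$. The function $w(z)=\min(z,1/z)$ satisfies $\sum_kw(2^{-k}|\xi|)\leq C$. So \eqref{eq:small} yields a dominant index $k=k_m$ with
\begin{equation}\label{eq:small2}
\int_\Gamma w(2^{-k}|\xi|)\,|\Phi(\xi,\theta|\xi|^2)|^2\,d\mu\leq\frac CmA_k^2.
\end{equation}

\smallskip\noindent\emph{Step 2: rescaling and clusters.}
From now on $(t_j,x_j)$ stands for the rescaled point $(4^kt_j,2^kx_j)$. Put
$$
\Phi^m(\xi,s)=\Phi(2^k\xi,4^ks)/M_k,\qquad\Gamma_m=2^{-k}\Gamma,\qquad L=2^k\pi.
$$
Let $d_m\xi$ be the measure on $\Gamma_m$ given by Lebesgue measure times $2^{-kb}$ times counting measure. We may assume that one of two cases occurs.
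\begin{itemize}
\item[(A)] $b=0$ or $k_m\to\infty$. We then put $\Gamma_\infty=\bR^d$.
\item[(B)] $b\geq1$ and $k_m$ is constant. We then put $\Gamma_\infty=\Gamma_m$. In this case the rescaled times are bounded, because $T<\infty$.
\end{itemize}
Write $|f|_\nu$ for the supremum of $|f|$ over the points of $R_\nu$ with $\xi\in\Gamma_m$. Since $k$ is dominant, $|\Phi^m|_\nu\leq2^{\epsilon|\nu|}\omega_k/\omega_{k+\nu}$ whenever $k+\nu\in K$. Hence
\begin{equation}\label{eq:envelope}
|\Phi^m|_0=1,\qquad|\Phi^m|_\nu\leq2^{\kappa\nu}\quad(\nu\geq0),
\end{equation}
and in case (A) also $\limsup_m|\Phi^m|_\nu<\infty$ for each $\nu<0$. By \eqref{eq:small2}, for every compact $E\subset\bR^d\setminus\{0\}$,
\begin{equation}\label{eq:vanish}
\int_{E\cap\Gamma_m}|\Phi^m(\xi,\theta|\xi|^2)|^2\,d_m\xi\to0.
\end{equation}

Expanding the sines writes $\Phi^m$ as a linear combination of $N=2^{b+1}n$ exponentials $e^{\ii\xi\cdot X_p-s\tau_p}$. Here $\tau_p$ is $0$ or $t_j$, and $X_p$ is an \emph{image} of $x_j$, obtained by changing the signs of some of its last $b$ coordinates. For $\xi\in\Gamma_m$, only the class of $X_p$ in $\bR^\ell\times(\bR/2L\bZ)^b$ matters, and we measure distances in this group. We may assume that all $\tau_p$ and all distances between the $X_p$ converge in $[0,\infty]$. A \emph{cluster} is an equivalence class of images under the relation that the distance tends to zero.

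Choose a center $O_a$ for each cluster $a$ as follows. Take a point of the cluster. Whenever $r>\ell$ and the distance from its $r$-th coordinate to $L\bZ$ tends to zero, replace that coordinate by the nearest element of $L\bZ$. Represent $X_p-O_a$, for $X_p$ in the cluster, by a vector $y_p\in\bR^d$ with $y_p\to0$. Grouping the terms by cluster and by $t=\lim\tau_p$, we get
\begin{equation}\label{eq:parts}
\Phi^m(\xi,s)=\sum_ae^{\ii\xi\cdot O_a}\sum_{t\in[0,\infty]}\Phi^m_{a,t}(\xi,s),\qquad\xi\in\Gamma_m.
\end{equation}
Each $\Phi^m_{a,t}$ is a linear combination of the corresponding functions $e^{\ii\xi\cdot y_p-s\tau_p}$, and we regard it as an entire function on $\bC^{d+1}$.

\smallskip\noindent\emph{Step 3: limits of the parts.}
We first show that the parts cannot cancel each other. For each $\rho>0$, all large $m$, $\xi\in\Gamma_m$ and $s>0$,
\begin{multline}\label{eq:sep}
|\Phi^m_{a,t}(\xi,s)|\\
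\leq C_\rho\sup\{|\Phi^m(\tilde\xi,\tilde s)|:\tilde\xi\in\Gamma_m,\ |\tilde\xi-\xi|\leq C,\ s\leq\tilde s\leq s+\rho\}.
\end{multline}
Indeed, for two different clusters there is a coordinate in which the distance $\lambda$ between their centers stays bounded below. Take $\eta\in\Gamma_m$ along this axis, of length $\pi/\lambda$ for a continuous coordinate and $(\pi/L)\lfloor L/\lambda\rfloor$ for a discrete one. Then $\eta$ is bounded and $|\eta|\lambda\in[\pi/2,\pi]$. So the eigenvalues $e^{\ii\eta\cdot X_p}$ of the shift by $\eta$ have a common limit within each cluster, and different limits on the two given clusters. Similarly, the shift of $s$ by $\rho/N$ separates different values of $t\in[0,\infty]$. Successive applications of Lemma~\ref{lem:shift}(2) isolate the term $(a,t)$ of \eqref{eq:parts} and prove \eqref{eq:sep}.

\emph{The parts with $t=\infty$.} These occur only in case (A). We claim that
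\begin{equation}\label{eq:late}
\Phi^m_{a,\infty}\to0\ \text{ uniformly on }\{\xi\in\Gamma_m,\ |\xi|\leq R\}\times I
\end{equation}
for every $R$ and every compact interval $I\subset(0,\infty)$. For each $\nu\in\bZ$, the functions $\Phi^m$ are bounded on the part of $R_\nu$ with $\xi\in\Gamma_m$. Apply Lemma~\ref{lem:shift}(1) in each coordinate of $\xi$ in turn, with shifts in both directions by a step of order $2^\nu/(N\sqrt d)$. Such steps exist in $\Gamma_m$ in case (A). This extends the bound from $|\xi|\leq2^\nu$ to $|\xi|\leq R$. Finitely many intervals $[4^\nu/\beta,4^\nu\beta]$ cover $I$. Thus $\Phi^m$ is bounded on every set of the form in \eqref{eq:late}, and by \eqref{eq:sep} so is $\Phi^m_{a,\infty}$. Now apply Lemma~\ref{lem:shift}(1) to $\Phi^m_{a,\infty}$ and the shift of $s$ by $(\min I)/(2N)$. All its eigenvalues tend to zero, and \eqref{eq:late} follows.

\emph{The parts with $t<\infty$.} By \eqref{eq:envelope} and \eqref{eq:sep}, for all large $\nu$ and $m$,
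\begin{equation}\label{eq:growth}
|\Phi^m_{a,t}(\xi,s)|\leq C2^{\kappa\nu}\quad\text{if }\xi\in\Gamma_m,\ |\xi|<2^{\nu-1},\ 4^\nu\leq s\leq2\cdot4^\nu,
\end{equation}
with $C$ independent of $\nu$ and $m$. All exponents of $H^m=e^{st}\Phi^m_{a,t}$ tend to zero. In each of its $d+1$ variables, $H^m$ therefore solves a monic linear differential equation of order $N$ whose other coefficients are constants tending to zero. It follows that
$$
H^m=\sum_{\alpha\in\{0,\dots,N-1\}^{d+1}}\partial^\alpha H^m(0)\,e^m_\alpha,
$$
where the $e^m_\alpha$ are products of fundamental solutions and converge to $(\xi,s)^\alpha/\alpha!$ locally uniformly on $\bC^{d+1}$.

The coefficients $\partial^\alpha H^m(0)$ are bounded. Otherwise, after division by the largest of them, $H^m$ would converge to a nonzero polynomial. By \eqref{eq:growth} this polynomial would vanish for $\xi\in\Gamma_\infty$, $|\xi|<2^{\nu-1}$, $4^\nu\leq s\leq2\cdot4^\nu$ and all large $\nu$, which is impossible. So there are polynomials $P_{a,t}$ such that
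\begin{equation}\label{eq:limit}
\Phi^m_{a,t}\to P_{a,t}(\xi,s)e^{-st}\quad\text{locally uniformly on }\bC^{d+1}.
\end{equation}
They are not all zero, by \eqref{eq:parts}, \eqref{eq:late} and $|\Phi^m|_0=1$.

Finally, $P_{a,0}$ inherits the bound \eqref{eq:growth} for $\xi\in\Gamma_\infty$. If it had weighted degree $q>\kappa$, then dividing by $2^{q\nu}$ and letting $\nu\to\infty$ would show that its part of weighted degree $q$ vanishes for $|\xi|<1/2$, $1\leq s\leq2$. Hence
\begin{equation}\label{eq:deg}
P_{a,0}\text{ has weighted degree less than }2.
\end{equation}

\smallskip\noindent\emph{Step 4: the limits are $\theta$-functions.}
Fix a cluster $a$ and $\chi\in C_0^\infty(\bR^d\setminus\{0\})$. By \eqref{eq:vanish},
$$
\int_{\Gamma_m}\chi(\xi)e^{-\ii\xi\cdot O_a}\Phi^m(\xi,\theta|\xi|^2)\,d_m\xi\to0.
$$
Insert \eqref{eq:parts}, and use \eqref{eq:late} and \eqref{eq:limit} to replace the parts by their limits. By the Poisson summation formula, a cluster whose distance from $a$ tends to infinity contributes $o(1)$. For each remaining cluster $a'$ we may assume that a representative of $O_{a'}-O_a$ converges to some $Y_{a'}\in\bR^d$. These limits define distinct characters of $\Gamma_\infty$. As $\chi$ is arbitrary,
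$$
\sum_{a'}\sum_{t<\infty}P_{a',t}(\xi,\theta|\xi|^2)\,e^{\ii\xi\cdot Y_{a'}-\theta t|\xi|^2}=0,\qquad\xi\in\Gamma_\infty\setminus\{0\}.
$$
Lemma~\ref{lem:indep} gives $P_{a,t}(\xi,\theta|\xi|^2)\equiv0$, so every $P_{a,t}$ is divisible by $s-\theta|\xi|^2$. By \eqref{eq:deg}, $P_{a,0}=0$ for all $a$. Consequently, for at least one cluster $a$,
$$
F(\xi,s)=\sum_{0<t<\infty}P_{a,t}(\xi,s)e^{-st}
$$
is a $\theta$-function. Fix such a cluster.

\smallskip\noindent\emph{Step 5: counting the points.}
Let $J$ be the set of those $j$ for which $x_j$ has an image in $a$. Split it into $J_0$, $J_1$ and $J_\infty$, according to whether $\lim t_j$ is zero, positive and finite, or infinite. By the choice of $O_a$, the vectors $y_p$ belonging to the images of one point $x_j$ differ only in the signs of their last $b$ coordinates. They have the same length and the same first $\ell$ coordinates. Therefore
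$$
\sum_t\Phi^m_{a,t}(\xi,s)=\sum_{j\in J}c_jE_j(\xi)(1-e^{-st_j}),
$$
where the $c_j$ now include the factor $1/M_k$, and each $E_j$ depends only on the rescaled design and is zero or a joint eigenfunction of the operators in $\cD$. By \eqref{eq:limit},
$$
-\sum_{j\in J_1}c_jE_je^{-st_j}\to F,\qquad
\sum_{j\in J}c_jE_j-\sum_{j\in J_0}c_jE_je^{-st_j}\to P_{a,0}=0.
$$
Setting $s=0$ in both relations, we obtain
$$
\sum_{j\in J_\infty}c_jE_j\to F(\cdot,0).
$$
Linear dependence among derivatives survives locally uniform convergence of entire functions, as one sees by normalizing the coefficients of the relation. Let $\cM$ be the smallest space that contains $F$ and is invariant under $\cD$ and $\partial_s$. Then
\begin{equation}\label{eq:ranks}
\dim\cM\leq|J_1|,\qquad\dim[F(\cdot,0)]\leq|J_\infty|.
\end{equation}
We claim that
\begin{equation}\label{eq:count}
|J_1|+|J_\infty|\geq\dim[F]+\ell+2.
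\end{equation}
If $F(\cdot,0)\not\equiv0$, this follows from \eqref{eq:ranks} and Lemma~\ref{lem:dim}(1), since $[F]\subset\cM$. If $F(\cdot,0)\equiv0$, consider the map $H\mapsto H(\cdot,0)$ on $\cM$. Its kernel contains $[F]$. The space $\cM$ is finite-dimensional and invariant under $\partial_s$, hence under shifts of $s$. So the image of the map contains $[F(\cdot,s_1)]$ for every $s_1$, and has dimension at least $\ell+2$. This proves \eqref{eq:count}. By Lemma~\ref{lem:dim}(1), $n\geq2\ell+4$, and (1) is established.

Now let $n=2\ell+4$, and suppose that a second value $\tilde\theta$ is also not $(1/m)$-regular along the sequence. Steps 1--4 give it its own coefficients, its own scales $\tilde k_m$, and a $\tilde\theta$-function $\tilde F$. For both values, \eqref{eq:ranks} and \eqref{eq:count} force $J_1\neq\emptyset$ and $J_1\cup J_\infty=\{1,\dots,n\}$. This has two consequences.

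First, the smallest time of the original design has a positive finite limit when multiplied by $4^{k_m}$, and also when multiplied by $4^{\tilde k_m}$. So we may assume that $\tilde k_m-k_m$ is constant. A fixed dilation $(\xi,s)\mapsto(\lambda\xi,\lambda^2s)$ preserves the class of $\tilde\theta$-functions, the clusters, and the splitting of $J$. We may therefore express both limits at the scale $k_m$.

Second, every cluster is a mirror image of $a$. Since $\Phi^m$ is odd in each of the last $b$ coordinates of $\xi$, the limits at different clusters agree up to reflections and signs. We may therefore take $F$ and $\tilde F$ at the same cluster $a$.

Thus $F$ and $\tilde F$ are limits of linear combinations of the same functions $E_je^{-st_j}$, $j\in J_1$. Likewise, $F(\cdot,0)$ and $\tilde F(\cdot,0)$ are limits of linear combinations of the same $E_j$, $j\in J_\infty$. Repeat the proof of \eqref{eq:count} with $\cM$ generated by both functions, distinguishing whether or not both vanish at $s=0$. Together with Lemma~\ref{lem:dim}(2), this gives
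$$
n\geq\dim[F,\tilde F]+\ell+2\geq2\ell+5.
$$
This contradiction proves (2).
\end{proof}

Theorems~\ref{th:reduction} and~\ref{th:regular} combine into the main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:gamma}. Let $\Theta_0$ consist of two values and let $n\leq2\ell+3$, or let $\Theta_0$ consist of three values and let $n\leq2\ell+4$. Let $\varepsilon$ be half the smallest distance between these values. Then
$$
\inf\ \max_{\theta\in\Theta_0}\bP_\theta\big(|\hat\theta-\theta|\geq\varepsilon\big)>0,
$$
where the infimum is over all procedures with $n$ measurements in $(0,T]\times G$.
\end{theorem}

\begin{proof}
Round $\hat\theta$ to the nearest element of $\Theta_0$. By Theorem~\ref{th:regular}, every design has two $\delta$-regular values. By Theorem~\ref{th:reduction}, the maximum is at least $\delta^{n/2}/3$.
\end{proof}

The constant $\delta$ comes from a compactness argument and is not explicit. The exception in Theorem~\ref{th:regular}(2) does occur: it is the value $\theta_0$ built into the design of Theorem~\ref{th:test}.

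Earlier lower bounds for discretely sampled SPDEs, such as those of Hildebrandt and Trabs \cite{HT} for space-time white noise, concern rates on grids of growing size. Exact recovery from finitely many values appears in \cite{CL} for time-only noise and in \cite{CKL} for space-only noise, in both cases in the Fourier domain. Sharp counts of measurement points have been obtained for a deterministic problem, the identification of finitely many radial heat sources \cite{JZ}.

Two tools in the proof come from other areas. Dominant scales are a version of frequency envelopes \cite{Tao}. Bounding the number of terms of a sum by the dimension of its space of derivatives is the catalecticant method of algebraic geometry \cite{IK}.

\section{Examples}\label{sec:examples}
In this section we specialize the results and examine the assumptions.

\smallskip\noindent\textbf{The whole space and the cube.}
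For white noise on $\bR^d$, estimation to arbitrary accuracy takes exactly $7$, $9$ and $11$ measurements for $d=1,2,3$. The case $d=1$ is the model of \cite{CK}. In the cube $(0,\pi)^d$ the number is five in all three dimensions. For \eqref{eq:1d}, the five points in \eqref{eq:est} are
$$
(t_0,h),\qquad(t_0\pm h,h),\qquad(t_0\pm h,2h).
$$

\smallskip\noindent\textbf{An interior window.}
In \cite[Section 3.2]{CKL} the measurements are taken in a subinterval of $[0,\pi]$. If it contains an end point, then the numbers for estimation and for testing remain five and four. Otherwise they are seven and six, by the following result.

\begin{theorem}
Assume \eqref{eq:gamma}, and restrict the measurements to $(0,T]\times B$, where $B\subset G$ is a closed ball. Then Theorem~\ref{th:main} holds with $d$ in place of $\ell$. There are also an estimator with $2d+5$ measurements and a test with $2d+4$ measurements that satisfy the conclusions of Theorems~\ref{th:est} and~\ref{th:test}.
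\end{theorem}

\begin{proof}
Let $x_0$ be the center of $B$. Put $U(t)=u(t,x_0)$, and let $\bar U(t)$ be the average of $u(t,x_0+hv_j)$ over a regular simplex in $\bR^d$, normalized as before. Then \eqref{eq:taylor} holds with $S(\xi,x_0)$ in place of $\Pi$ and with $0$ in place of $b$, and the proofs in Section~\ref{sec:upper} apply.

For the lower bound we may assume that $b\geq1$, so that $k_m\geq0$. The rescaled points then stay away from the boundary, and a cluster contains at most one image of each point. Every $E_j$ is a multiple of a single exponential, and so is an eigenfunction of all $d$ partial derivatives. Lemma~\ref{lem:dim} and Step 5 therefore apply with $\cD=\{\partial_{\xi_1},\dots,\partial_{\xi_d},\Delta_\xi\}$.
\end{proof}

\smallskip\noindent\textbf{Unlimited time.}
The condition $T<\infty$ was used only in case (B), so for $G=\bR^d$ the lower bounds hold with no restriction on the times. For $b\geq1$ they do not. Fix $x\in G$. In \eqref{eq:var} only frequencies with $|\xi|^2\geq b$ contribute, and those near $(0,1,\dots,1)$ do contribute. Hence the variance of $u(2t,x)-u(t,x)$ is $e^{-2\theta bt+o(t)}$, and
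$$
-\frac1{bt}\ln|u(2t,x)-u(t,x)|\to\theta\quad\text{in probability as }t\to\infty.
$$
Two measurements then give any prescribed accuracy.

\smallskip\noindent\textbf{Function-valued noise.}
Let $G=\bR^d$ and $\gamma>d/2$. The source can now be read off from $u_t(0,\cdot)$. With the notation of Section~\ref{sec:upper}, consider
$$
\frac{U(t_0+h)-U(t_0)-U(h)}h\qquad\text{and}\qquad\frac{2\big(\bar U(t_0)-U(t_0)\big)}{h^2}.
$$
Their symbols are bounded uniformly in $h$, and converge to $-\theta|\xi|^2g(t_0,\xi)$ and $-|\xi|^2g(t_0,\xi)$. The weight in \eqref{eq:var} is integrable, so by dominated convergence the ratio of the two statistics tends to $\theta$ in probability. It uses $d+4$ measurements, fewer than $2d+5$. The bound $d/2$ in \eqref{eq:gamma} therefore cannot be increased.

We have not determined the minimal number for $\gamma\geq d/2$, nor for domains with a curved boundary.

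\begin{thebibliography}{9}

\bibitem{Cia18}
I.~Cialenco.
\newblock Statistical inference for SPDEs: an overview.
\newblock {\em Stat. Inference Stoch. Process.}, 21(2):309--329, 2018.

\bibitem{CK}
I.~Cialenco and H.-J. Kim.
\newblock Parameter estimation for discretely sampled stochastic heat equation driven by space-only noise.
\newblock {\em Stochastic Process. Appl.}, 143:1--30, 2022. arXiv:2003.08920.

\bibitem{CKL}
I.~Cialenco, H.-J. Kim, and S.~V. Lototsky.
\newblock Statistical analysis of some evolution equations driven by space-only noise.
\newblock {\em Stat. Inference Stoch. Process.}, 23:83--103, 2020. Numbering as in arXiv:1904.02182.

\bibitem{CL}
I.~Cialenco and S.~V. Lototsky.
\newblock Parameter estimation in diagonalizable bilinear stochastic parabolic equations.
\newblock {\em Stat. Inference Stoch. Process.}, 12(3):203--219, 2009.

\bibitem{HT}
F.~Hildebrandt and M.~Trabs.
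\newblock Parameter estimation for SPDEs based on discrete observations in time and space.
\newblock {\em Electron. J. Stat.}, 15(1):2716--2776, 2021.

\bibitem{IK}
A.~Iarrobino and V.~Kanev.
\newblock {\em Power sums, Gorenstein algebras, and determinantal loci}, volume 1721 of {\em Lecture Notes in Mathematics}.
\newblock Springer, Berlin, 1999.

\bibitem{JZ}
B.~Jin and Z.~Zhou.
\newblock On the unique identification of finitely many radial heat sources.
\newblock {\em Preprint arXiv:2611.30686}, 2026.

\bibitem{Tao}
T.~Tao.
\newblock Global regularity of wave maps. I. Small critical Sobolev norm in high dimension.
\newblock {\em Internat. Math. Res. Notices}, (6):299--328, 2001.

\bibitem{Turan}
P.~Tur\'an.
\newblock {\em On a new method of analysis and its applications}.
\newblock Wiley, New York, 1984.

\end{thebibliography}
\end{document}
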